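\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\DeclareMathOperator{\tr}{tr}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\wt}{\widetilde}

\title{Reduced Sets for Laplacian Eigenmaps and Diffusion Maps\\ with Relative Spectral Error}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper shows that Laplacian eigenmaps and diffusion maps can be trained and evaluated on a small weighted subset of any finite dataset, with relative error in the Laplacian spectrum. The kernel must be positive definite and take positive values, as the Gaussian does. Let $T$ be the trace of the random walk matrix of the data, and let $\eps,\tau\in(0,1/2]$. A randomized algorithm finds a weighted subset of size $O(T\eps^{-2}\log^4(T/\eps\tau))$ whose own kernel graph reproduces every normalized Laplacian eigenvalue $\lambda$ to within $O(\eps)(\lambda+\tau)$. The diffusion operator is reproduced to within $O(\eps)$ at all times up to $1/\tau$. The number of points, the dimension and the degrees enter the size only through $T$, and no manifold or sampling model is assumed. For the operator approximation behind these guarantees, $\Omega(T/\eps^2)$ points are needed in the worst case, and so is a positive power of $\log(1/\tau)$.
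\end{abstract}

\section{Introduction}

Laplacian eigenmaps \cite{BN} and diffusion maps \cite{CL} embed a dataset by means of the slowest modes of a random walk on its kernel graph. With $n$ points, training is an $n\times n$ eigenproblem, and each test point costs $n$ kernel evaluations. Kingravi, Vela and Gray \cite{KVG} proposed to lower both costs for this family of algorithms by keeping $m\ll n$ weighted centers and discarding everything else. They proved additive error bounds for kernel PCA, and noted without analysis that the idea carries over to normalized operators.

That step meets two obstacles. The first is that the normalization depends on the data. Once points are discarded the degrees change, and a center that has lost its neighbors becomes a spurious cluster. The second is that the informative Laplacian eigenvalues are the small ones. They shrink with the bandwidth, and they can be exponentially small when clusters are joined by bottlenecks. An additive bound is silent about an eigenvalue of size $\tau$ until the error falls below $\tau$, and the usual sampling bounds charge a factor $\tau^{-2}$ for this.

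Existing methods fall into two groups. Landmark methods subsample or quantize the data \cite{FBCM,YHJ,LF,SW}. Analyses of quantization need small cells, whose number grows exponentially with the dimension of the data. Analyses of random samples give additive error for kernels bounded away from zero \cite{vLBB}, or relative error for samples from a manifold with a density bounded below \cite{GGHS}. Graph sparsification, in contrast, gives relative error on arbitrary inputs. However, edge sparsifiers keep all $n$ vertices \cite{SS,BSS}. Coarsening \cite{Loukas} and subspace sparsification \cite{LS} do remove vertices, but they return graphs with new edge weights, which need not be the kernel graph of any weighted subset. No earlier result appears to give relative error, for arbitrary data, by choosing one weight per point with a support nearly linear in the trace.

{\bf Approach.}
The walk is represented by a sum of rank one operators in the reproducing kernel Hilbert space. By the Perron--Frobenius theorem, every reweighting of this sum that has norm one represents the walk of some weighted subset. This removes the first obstacle. For the second, the coefficients are perturbed at random, one point at a time, until most of them are negligible. Each perturbation is compensated at the points from which a walk of logarithmic length arrives at the chosen point. For most choices the compensation is uniformly small, because a high power of the walk matrix is nonnegative and nearly of rank $O(T)$. An exact identity then shows that the Laplacian changes by a small \emph{relative} amount whose mean is almost zero.

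{\bf Contribution.}
Let the kernel be positive definite with positive values, and let $T$ be the trace of the random walk matrix. The main result, Theorem \ref{thm:main}, is that every finite weighted dataset has a reduced set of size
\[
 m=O\!\left(\frac{T}{\eps^{2}}\,\log^4\frac{T}{\eps\tau}\right)
\]
whose Laplacian, shifted by $\tau$, agrees with the shifted original up to a factor $1\pm\eps$ and a change of basis within $\eps$ of the identity. It is a counterpart, for the vertices of a kernel graph, of the spectral sparsification of edges. Theorem \ref{thm:cons} derives {\bf (1)} relative error $O(\eps)$ for all eigenvalues above $\tau$, {\bf (2)} error $O(\eps)$ for the diffusion operator up to time $1/\tau$, and {\bf (3)} bounds for eigenspaces and for the average embedding error in terms of the relative eigenvalue gap, when $\tau$ is below the relevant eigenvalues. Section \ref{sec:lower} shows that, for this notion of approximation, the factor $T/\eps^2$ is optimal and the dependence on $\tau$ cannot be removed.

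Several ingredients are borrowed. Matrix martingales were used to analyze repeated random reweighting in \cite{KPPS,LS}, and walks on the weights also underlie \cite{RR,LWZ}. The scaling of an $M$-matrix to diagonally dominant form is classical; see \cite{DS} for an algorithmic use. The bound on column maxima in Lemma \ref{lem:scores} is a total sensitivity bound in the sense of \cite{LaS}, proved with a barycentric spanner \cite{AK}. Theorem \ref{thm:cons} follows the pattern of relative perturbation theory \cite{EI}.

{\bf Organization.}
Section \ref{sec:ops} gives the operator view of diffusion maps. Section \ref{sec:rs} defines reduced sets and the overall algorithm, and Section \ref{sec:walk} describes the selection procedure. Section \ref{sec:analysis} contains the error analysis, and Section \ref{sec:lower} the lower bounds. All constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

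\section{Diffusion Maps and Eigenfunction Learning}\label{sec:ops}

Throughout, $k$ is a positive definite kernel with $k(x,z)>0$ for all $x,z$. Its reproducing kernel Hilbert space is $\HH$, and $k_x:=k(x,\cdot)$. The operator $g\mapsto\ip{g}{v}v$ is written $v\otimes v$, the norm of an operator is its operator norm, and $\preceq$ is the semidefinite order.

A weighted dataset consists of points $x_1,\dots,x_n$ with weights $w_i>0$. Its unnormalized density estimate and its random walk matrix are
\[
 p:=\sum_{i=1}^n w_ik_{x_i},\qquad P_{ij}:=\frac{k(x_i,x_j)\,w_j}{p(x_i)}.
\]
The normalized Laplacian $I-P$ has eigenvalues $0=\lambda_1<\lambda_2\le\dots\le\lambda_n\le1$. Set $\lambda_j:=1$ for $j>n$, so that datasets of different sizes can be compared. The matrix $P$ has the same nonzero eigenvalues as the operator
\begin{equation}\label{eq:C}
 C:=\sum_{i=1}^n\frac{w_i}{p(x_i)}\,k_{x_i}\otimes k_{x_i}
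\end{equation}
on $\HH$, called here the \emph{diffusion operator}. Thus $\|C\|=1$, and $Cp=p$.

Let $g_1=p/\|p\|,g_2,\dots$ be orthonormal eigenvectors of $C$ for the nonzero eigenvalues $1-\lambda_j$. On the data, $g_j/g_1$ is a right eigenvector of $P$, and elsewhere it is the Nystr\"om extension of that eigenvector. The rank $D$ embedding is
\[
 F(x):=\big(g_1(x),\dots,g_D(x)\big)/g_1(x).
\]
Laplacian eigenmaps and diffusion maps are obtained from it by dropping the constant coordinate and scaling the others. The stationary distribution is $\pi_i=w_ip(x_i)/\|p\|^2$, and for every $g\in\HH$
\begin{equation}\label{eq:L2}
 \sum_i\pi_i\,\big(g(x_i)/g_1(x_i)\big)^2=\ip{g}{Cg}\le\|g\|^2 .
\end{equation}

The size of a reduced set will be governed by
\[
 T:=\tr P=\tr C=\sum_i\frac{w_i\,k(x_i,x_i)}{p(x_i)}\in[1,n].
\]
For unit weights and $k(x,x)=1$, this is the sum of the reciprocal degrees. It is bounded by the number of centers that the shadow procedure of \cite{KVG} finds at a coarse resolution. Indeed, let $k(x,z)=\exp(-\|x-z\|^s/\sigma^s)$ with $s\in\{1,2\}$, and split the data into $m_{\rm sh}$ shadows, that is, cells of radius at most $\sigma/2$. Kernel values within a cell are at least $1/e$. Hence, for any weights,
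\begin{equation}\label{eq:shadow}
 P_{ii}\le\frac{e\,w_i}{\text{total weight of the cell of }x_i},\qquad T\le e\,m_{\rm sh}.
\end{equation}

\section{Reduced Set Diffusion Maps}\label{sec:rs}

Choose centers $c_1,\dots,c_m$ from the data and give them weights $\wt w_i>0$. They form a weighted dataset in their own right, whose density, diffusion operator, eigenvalues and embedding are marked with a tilde. In particular, the degrees $\wt p(c_i)$ are computed from the centers alone.

\begin{definition}\label{def:rs}
Let $\eps,\tau\in(0,1/2]$, and put $A:=(1+\tau)I-C$ and $\wt A:=(1+\tau)I-\wt C$. The weighted centers are an \emph{$(\eps,\tau)$-reduced set} if there is an operator $J$ on $\HH$ with
\[
 \|J-I\|\le\eps,\qquad (1-\eps)A\preceq J^*\wt AJ\preceq(1+\eps)A .
\]
\end{definition}

The operator $J$ accounts for the fact that the null vectors $p$ and $\wt p$ of the two Laplacians differ. It plays no part once the centers have been chosen. The eigenproblem is then of size $m\times m$, and $\wt F(x)$ costs $m$ kernel evaluations.

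Algorithm \ref{alg:main} builds a reduced set. Its second step only serves to remove $n$ from the logarithms, and the real reduction takes place in the third. The constant $c_0>0$ is small and absolute.

\begin{algorithm}[ht]
\caption{Reduced Set Diffusion Maps}\label{alg:main}
\begin{algorithmic}[1]
\STATE Set $\delta=c_0\eps$ and $N_0=\lceil100T^2/(\delta\tau)^2\rceil$.
\STATE If $n\le N_0$, set $\widehat C=C$. Otherwise draw $N_0$ points independently, with $x_i$ having probability $P_{ii}/T$, and let $\widehat C$ be the average of $T\,k_x\otimes k_x/k(x,x)$ over the draws.
\STATE Write $\widehat C/(1+\tau)=\sum_xv_x\otimes v_x$, with one positive multiple $v_x$ of $k_x$ for each point present. Run Algorithm \ref{alg:walk} on these vectors with parameters $(N_0,T,\delta,\tau/2)$.
\STATE Divide the output by its norm, and write the result as $\sum_{i=1}^ma_i\,k_{c_i}\otimes k_{c_i}$.
\STATE Return the centers $c_i$, weighted by the right Perron vector $\wt w$ of the matrix $(a_ik(c_i,c_j))_{ij}$.
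\end{algorithmic}
\end{algorithm}

The matrix in the last step has positive entries and spectral radius one. Therefore $\wt w_i>0$ and $\wt w_i=a_i\wt p(c_i)$. By \eqref{eq:C}, \emph{the operator formed in Step 4 is exactly $\wt C$}.

{\bf Extension to other normalizations.}
The diffusion map with density exponent $\alpha\in[0,1]$ \cite{CL} uses the walk of Section \ref{sec:ops} with the weights $u_i=w_i/p(x_i)^\alpha$. Apply Algorithm \ref{alg:main} to these weights, and call the output weights $\wt u$. The map that sends $z$ to the vector $\big(\wt u_i(\sum_jk(c_i,c_j)z_j)^\alpha\big)_i$, normalized to have sum one, is continuous from the simplex to its interior. By Brouwer's theorem it has a fixed point $\wt w$, and then $\wt w_i/\wt p(c_i)^\alpha$ is proportional to $\wt u_i$. Scaling all weights changes neither $P$ nor $C$. The upper bounds below thus hold for every $\alpha$, with $T$ the trace of the corresponding walk.

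\section{A Selection Procedure with Relative Error}\label{sec:walk}

The procedure acts on finitely many vectors $(v_x)_{x\in V}$ with nonnegative inner products. In this section, and up to the end of Theorem \ref{thm:walk}, the symbols
\[
 C=\sum_{x\in V}v_x\otimes v_x,\qquad M=I-C,\qquad B_{xz}=\ip{v_x}{v_z},\qquad N=|V|
\]
refer to the current vectors. Suppose that $\|C\|<1$, so that $0\preceq B\prec I$. All operators are considered on the span of the input vectors, and $J$ is extended by the identity on its complement.

The vectors define a killed random walk. Put
\[
 \psi:=(I-B)^{-1}\mathbf 1=\sum_{t\ge0}B^t\mathbf 1\ge\mathbf 1,\qquad Q_{xz}:=B_{xz}\psi_z/\psi_x .
\]
Then $Q$ is nonnegative, with row sums $1-1/\psi_x$. Give $\R^V$ the inner product $\ip{u}{u'}_\psi=\sum_x\psi_x^2u_xu'_x$, and define $S:\R^V\to\HH$ by $Su=\sum_x\psi_xu_xv_x$. One checks that
\[
 (S^*g)_x=\ip{g}{v_x}/\psi_x,\qquad SS^*=C,\qquad S^*S=Q .
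\]
Products and quotients of elements of $\R^V$ are taken pointwise.

Fix a length $L\ge1$. For $y\in V$ with indicator vector $e_y$, define the nonnegative vectors
\[
 h_y:=\sum_{t=0}^{L-1}Q^te_y,\qquad b_y:=Q^Le_y,\qquad \bar h_y:=h_y+b_y=e_y+Qh_y,
\]
and the operators $\Delta_y:=\sum_xh_y(x)\,v_x\otimes v_x$ and $\bar\Delta_y:=\sum_x\bar h_y(x)\,v_x\otimes v_x$. A \emph{move} at $y$ with $\xi=\pm1/4$ multiplies each $v_x\otimes v_x$ by $r_x$, where
\begin{equation}\label{eq:move}
 r:=\frac{1+\xi h_y}{1+\xi Qh_y}=1+\frac{\xi\,(e_y-b_y)}{1+\xi Qh_y}.
\end{equation}
The term $e_y$ changes the coefficient of $y$, and the term $b_y$ is the compensation.

The effect of a move is measured by three nonnegative quadratic forms in $g\in\HH$. With $f=S^*g$, they are
\begin{gather*}
 \Gamma_x:=\psi_x^2\sum_zQ_{xz}(f_x-f_z)^2+\psi_xf_x^2,\\
 \Lambda_y:=\sum_xh_y(x)\,\Gamma_x,\qquad
 \Xi_y:=\sum_x\psi_x^2\,\bar h_y(x)\,(f_x-f_y)^2 .
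\end{gather*}
Forms are identified with self-adjoint operators. Put $W_y:=M^{-1/2}(\Lambda_y+\Xi_y/L)M^{-1/2}$, and define the \emph{score}
\[
 s_y:=\tr W_y+\tr\bar\Delta_y+LB_{yy}+\max_xb_y(x).
\]

Algorithm \ref{alg:walk} makes random moves at points of low score, while accumulating an operator $J$. Let $M_{\rm in}$ be the value of $M$ for the input. The state is called \emph{sound} if
\begin{equation}\label{eq:sound}
 \tr C\le100T,\qquad\|J-I\|\le\delta,\qquad(1-\delta)M_{\rm in}\preceq J^*MJ\preceq(1+\delta)M_{\rm in}.
\end{equation}
The constant $K$ is large and absolute.

\begin{algorithm}[ht]
\caption{Selection by Compensated Moves}\label{alg:walk}
\begin{algorithmic}[1]
\STATE {\bfseries Input:} parameters $(N_0,T,\delta,\tau)$ with $T\ge1$ and $\delta,\tau\in(0,1/2]$, and at most $N_0$ vectors with nonnegative inner products, $\tr C\le T$ and $M_{\rm in}\succeq\tau I$.
\STATE Set $L=\lceil2\log_2(8N_0/\delta\tau)\rceil$, $\ m_0=KTL^4/\delta^2$, $\ \beta=\delta\tau/(100N_0)$ and $J=I$.
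\LOOP
\STATE Delete from $V$ every $x$ with $\|v_x\|^2<\beta$.
\STATE If the state is not sound, fail. Otherwise, if $N\le m_0$, return $C$.
\STATE Set $\theta=2400LT/N$. Draw $y$ uniformly from $\{y:s_y\le\theta\}$, and independently draw $\xi$ uniformly from $\{\pm1/4\}$.
\STATE Replace $J$ by $(I+\xi\Delta_y)J$, and then each $v_x$ by $\sqrt{r_x}\,v_x$.
\ENDLOOP
\end{algorithmic}
\end{algorithm}

Moves are made only when $N>m_0$. For large $K$, every move therefore has
\begin{equation}\label{eq:theta}
 \theta\le\frac{2400\,\delta^2}{KL^3},\qquad\theta L\le\frac1{80}.
\end{equation}

\section{Analysis of Approximation Error}\label{sec:analysis}

The first lemma shows that there are many points at which to move.

\begin{lemma}\label{lem:scores}
In a sound state, $\sum_yW_y\preceq4LC$ and $\sum_y\bar\Delta_y\preceq2LC$, and at least $N/2$ points have $s_y\le\theta$.
\end{lemma}

\begin{proof}
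Let $\mathcal E:=\ip{f}{(I-Q)f}_\psi=\ip{g}{(C-C^2)g}$, so that $M^{-1/2}\mathcal EM^{-1/2}=C$. Since $\psi_x^2Q_{xz}$ is symmetric,
\[
 \mathcal E=\tfrac12\sum_{x,z}\psi_x^2Q_{xz}(f_x-f_z)^2+\sum_x\psi_xf_x^2 ,
\]
and thus $\sum_x\Gamma_x\preceq2\mathcal E$. The powers of $Q$ have row sums at most one, so
\begin{equation}\label{eq:rows}
 \sum_yh_y(x)\le L,\qquad\sum_y\bar h_y(x)\le L+1\le2L .
\end{equation}
This gives $\sum_y\Lambda_y\preceq2L\mathcal E$ and $\sum_y\bar\Delta_y\preceq2LC$. Next, the spectrum of $Q$ lies in $[0,1]$, where $1-\mu^t\le t(1-\mu)$. Hence
\[
 \sum_y\Xi_y=\sum_{t=0}^L\sum_{x,y}\psi_x^2(Q^t)_{xy}(f_x-f_y)^2
 \le\sum_{t=0}^L2\ip{f}{(I-Q^t)f}_\psi\le2L^2\mathcal E ,
\]
and $\sum_yW_y\preceq4LC$ follows.

It remains to bound the column maxima of $Q^L$. Soundness gives $M\succeq(1-\delta)(1+\delta)^{-2}\tau I\succeq(\tau/8)I$. The same bound holds for $I-B$, so $1\le\psi_x\le8\sqrt N/\tau$. Let $q\le2\tr C$ be the number of eigenvalues of $B$ above $1/2$. Then $B^L$ is within $2^{-L}$, in operator norm, of a matrix of rank $q$. Since $(Q^L)_{xy}=(B^L)_{xy}\psi_y/\psi_x$, there is a matrix $Z$ of rank $q$ with
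\[
 |(Q^L)_{xy}-Z_{xy}|\le2^{-L}\cdot8\sqrt N/\tau\le1/N\qquad\text{for all }x,y.
\]
Choose rows $x_1,\dots,x_q$ of $Z$ that span a parallelepiped of maximal volume. By Cramer's rule, every row of $Z$ is a combination of them with coefficients in $[-1,1]$. Therefore
\[
 \max_xb_y(x)\le\sum_{i=1}^q|Z_{x_iy}|+\frac1N\le\sum_{i=1}^q(Q^L)_{x_iy}+\frac{q+1}N ,
\]
and the sum of the right side over $y$ is at most $2q+1$. Altogether,
\[
 \sum_ys_y\le(7L+4)\tr C+1\le1200LT=\theta N/2.
\]
Markov's inequality finishes the proof.
\end{proof}

The next lemma is the core of the argument. It says that the relative change in $M$ is an odd function of $\xi$, up to a much smaller term.

\begin{lemma}\label{lem:step}
\textbf{(Effect of One Move)}
Suppose that $s_y\le\theta$ and $\theta L\le1/80$, and let $\xi=\pm1/4$. Then $1/2\le r_x\le3/2$ for all $x$. Let $M'=I-\sum_xr_x\,v_x\otimes v_x$ and
\[
 X:=M^{-1/2}\big[(I+\xi\Delta_y)M'(I+\xi\Delta_y)-M\big]M^{-1/2}.
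\]
With $\E_\xi$ denoting the average over the two signs,
\begin{gather}
 -W_y\preceq X\preceq W_y,\qquad-\theta LW_y\preceq\E_\xi X\preceq\theta LW_y,\label{eq:X}\\
 \E_\xi r_x\le1+\theta\bar h_y(x)/12\quad\text{for all }x,\qquad\E_\xi\log r_y\le-1/40 .\label{eq:r}
\end{gather}
\end{lemma}

\begin{proof}
Drop the subscript $y$ from $h,\bar h,b,\Delta,\Lambda$ and $\Xi$.

\emph{Pointwise bounds.} For $t\ge1$ one has $(Q^t)_{yy}=(B^t)_{yy}\le B_{yy}$, so $(Qh)(y)\le LB_{yy}\le\theta$. The number $\bar h(x)$ counts the expected visits to $y$, up to time $L$, of the killed walk started at $x$. Conditioning on the first visit gives $\bar h(x)\le\bar h(y)\le1+\theta\le2$. Thus $1+\xi Qh\ge1/2$, and \eqref{eq:move} gives $|r-1|\le|e_y-b|/2\le1/2$. Using $(Qh)(y)\le\theta$ at $y$, and $b\le\theta$ elsewhere,
\begin{equation}\label{eq:rQh}
 |r-1|\,Qh\le\theta\quad\text{pointwise}.
\end{equation}
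Averaging \eqref{eq:move} over the sign yields
\[
 \E_\xi r-1=\frac{(b-e_y)\,Qh}{16-(Qh)^2}\le\frac{\theta\bar h}{12}.
\]
Since $h(y)\ge1$, also $\E_\xi\log r_y\le\frac12\log\frac{15}{16-\theta^2}\le-\frac1{40}$. This proves \eqref{eq:r}.

\emph{An exact identity.} Fix $g$, and put $f=S^*g$ and $g'=(I+\xi\Delta)g=g+\xi S(hf)$. Define
\[
 R:=f\,Qh-Q(hf),\qquad\text{that is,}\qquad R_x=\sum_zQ_{xz}h(z)(f_x-f_z).
\]
Then $S^*g'=(1+\xi Qh)f-\xi R$, and so
\begin{align*}
 \|g'\|^2&=\|g\|^2+2\xi\ip{h}{f^2}_\psi+\xi^2\ip{hf}{Q(hf)}_\psi,\\
 \sum_xr_x\ip{g'}{v_x}^2&=\ip{(1+\xi h)(1+\xi Qh)}{f^2}_\psi-2\xi\ip{(1+\xi h)f}{R}_\psi+\xi^2\ip{r}{R^2}_\psi .
\end{align*}
Subtract the second line from the first, leaving $r$ unexpanded. The terms free of $\xi$ give $\ip{g}{Mg}$. The coefficient of $\xi$ is
\[
 \ip{h-Qh}{f^2}_\psi+2\ip{f}{R}_\psi=\ip{h}{f^2+Q(f^2)-2f\,Qf}_\psi=\Lambda .
\]
The coefficient of $\xi^2$ is $\ip{hf}{R}_\psi-\ip{r}{R^2}_\psi$. Hence
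\begin{equation}\label{eq:identity}
 \ip{g'}{M'g'}-\ip{g}{Mg}=\xi\Lambda+\xi^2\big[\ip{hf-R}{R}_\psi-\ip{r-1}{R^2}_\psi\big].
\end{equation}

\emph{The second order term.} Put $\phi:=f-f_y\mathbf 1$. Replacing $f$ by $\phi$ does not change $R$. It does not change the bracket in \eqref{eq:identity} either, because $\ip{h}{R}_\psi=0$ by the self-adjointness of $Q$. Now $Qh=h-e_y+b$ and $\phi_y=0$, so
\[
 h\phi-R=Q(h\phi)-b\phi .
\]
The bracket therefore equals
\begin{equation}\label{eq:three}
 \ip{S(h\phi)}{SR}-\ip{b\phi}{R}_\psi-\ip{r-1}{R^2}_\psi .
\end{equation}
Let $\eta_x:=\sum_zQ_{xz}h(z)(f_x-f_z)^2$. The Cauchy--Schwarz inequality and the symmetry of $\psi_x^2Q_{xz}$ give
\[
 R^2\le(Qh)\,\eta\le\bar h\,\eta,\qquad\sum_x\psi_x^2\eta_x\le\Lambda .
\]
Since $\|\bar\Delta_y\|\le\tr\bar\Delta_y\le\theta$, every $u\in\R^V$ satisfies $\|S(\bar h^{1/2}u)\|^2\le\theta\|u\|_\psi^2$. It follows that $\|SR\|^2\le\theta\Lambda$ and $\|S(h\phi)\|^2\le\theta\,\Xi$. In absolute value, the first term of \eqref{eq:three} is thus at most $\theta\sqrt{\Xi\Lambda}$. The second is at most
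\[
 \theta\sum_x\psi_x^2|\phi_x|\sqrt{\bar h(x)\eta_x}\le\theta\sqrt{\Xi\Lambda}.
\]
The third is at most $\theta\Lambda$, by \eqref{eq:rQh}. So the left side of \eqref{eq:identity} differs from $\xi\Lambda$ by at most
\[
 \theta(\Xi+2\Lambda)/16\le\theta L\,(\Lambda+\Xi/L).
\]
Both parts of \eqref{eq:X} follow, since $\E_\xi\xi=0$ and $1/4+\theta L\le1$.
\end{proof}

The moves are added up with the matrix Freedman inequality \cite[Corollary 1.3]{Tropp}. Let $Z_t$ be a martingale of $d\times d$ matrices, with $Z_0=0$ and increments $\zeta_t$ of norm at most $a$. Let $\nu_t$ be the larger of $\|\sum_{s\le t}\E_{s-1}\zeta_s\zeta_s^*\|$ and $\|\sum_{s\le t}\E_{s-1}\zeta_s^*\zeta_s\|$. Then
\begin{equation}\label{eq:freedman}
 \Pr\big(\exists t:\ \|Z_t\|\ge u\text{ and }\nu_t\le\nu\big)\le2d\exp\Big(-\frac{u^2/2}{\nu+au/3}\Big).
\end{equation}

\begin{theorem}\label{thm:walk}
On any input satisfying its first line, Algorithm \ref{alg:walk} makes at most $80L$ moves per input vector in expectation. With probability at least $9/10$, it stops in a sound state with at most $KTL^4/\delta^2$ vectors.
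\end{theorem}

\begin{proof}
In the bounds for a single move, $\E$ is the expectation over $y$ and $\xi$ given the past. By Lemma \ref{lem:scores}, each $y$ is drawn with probability at most $2/N$.

\emph{Number of moves.} Let $\Phi:=\sum_{x\in V}\log(4\|v_x\|^2/\beta)$. Before a move $\beta\le\|v_x\|^2\le1$, so $\Phi\le N\log(4/\beta)\le NL$. After the move all terms are still nonnegative, since $r_x\ge1/2$, so the deletions that follow can only lower $\Phi$. By \eqref{eq:rows}, $\E\,\theta\bar h_y(x)/12\le\theta L/N$ for each $x$. Apply \eqref{eq:r}, using $\log r_x\le r_x-1$ for $x\ne y$. The expected change of $\Phi$ in a move is at most
\[
 -1/40+\theta L\le-1/80 .
\]
By optional stopping, for every $N'$ the expected number of moves made while $N\le N'$ is at most $80N'L$. This proves the first claim.

Let $\mathcal V$ be the sum of $\theta L/N=2400L^2T/N^2$ over all moves. Grouping the moves by the ranges $2^jm_0<N\le2^{j+1}m_0$ gives
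\[
 \E\,\mathcal V\le\sum_{j\ge0}80\cdot2^{j+1}m_0L\cdot\frac{2400L^2T}{(2^jm_0)^2}=O\Big(\frac{\delta^2}{KL}\Big).
\]
With probability at least $99/100$, then,
\begin{equation}\label{eq:V}
 \mathcal V=O\big(\delta^2/(KL)\big).
\end{equation}

\emph{The trace.} By \eqref{eq:r}, a move raises $\tr C$ by at most $100T\cdot\theta L/N$ in expectation. The expected trace at the stopping time is at most $T+100T\,\E\mathcal V\le2T$ for large $K$. So the final trace exceeds $100T$ with probability at most $1/50$.

\emph{The operator $J$.} The increments $\xi\Delta_yJ$ have mean zero and norm at most $\theta$. Moreover $\Delta_y^2\preceq\theta\Delta_y\preceq\theta\bar\Delta_y$, so $\E\Delta_y^2\preceq(4\theta L/N)I$. Thus $J-I$ is a martingale with $\nu_t=O(\mathcal V)$.

\emph{The relative error.} Let $U:=M^{1/2}JM_{\rm in}^{-1/2}$ and $Y:=U^*U$. Initially $Y=I$, and the last condition in \eqref{eq:sound} reads $\|Y-I\|\le\delta$. A move adds $U^*XU$ to $Y$, where $\|U\|^2\le3/2$. By \eqref{eq:X}, one can write $X=W_y^{1/2}X_0W_y^{1/2}$ with $\|X_0\|\le1$. Hence $\|X\|\le\theta$ and $X^2\preceq\theta W_y$. Lemma \ref{lem:scores} and \eqref{eq:X} now give
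\[
 \E X^2\preceq\frac{8\theta L}{N}I,\qquad\|\E X\|\le\frac{8\theta L^2}{N}.
\]
A deletion changes $Y$ by at most $\|J\|^2\beta/\tau\le4\beta/\tau$, and there are at most $N_0$ deletions. So $Y-I$ is the sum of three parts: a martingale with increments $O(\theta)$ and $\nu_t=O(\mathcal V)$, a drift of norm at most $12L\mathcal V$, and a deletion term of norm at most $\delta/25$.

Apply \eqref{eq:freedman} to both martingales, with $u=\delta/2$ and $d\le N_0\le2^L$, and with $a$ and $\nu$ taken from \eqref{eq:theta} and \eqref{eq:V}. Each probability is at most $2^{L+1}e^{-\Omega(KL)}\le1/100$. Under \eqref{eq:V} the drift is $O(\delta^2/K)\le\delta/4$. Outside events of total probability at most $1/20$, the final state satisfies all of \eqref{eq:sound}. In that case the algorithm stopped because $N\le m_0$.
\end{proof}

From here on, $C$ is again the diffusion operator \eqref{eq:C} of the dataset.

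\begin{theorem}\label{thm:main}
\textbf{(Reduced Sets with Relative Error)}
Let $k$ be a positive definite kernel with positive values, and let $\eps,\tau\in(0,1/2]$. Every finite weighted dataset whose random walk matrix has trace $T$ has an $(\eps,\tau)$-reduced set of size
\[
 O\big(T\eps^{-2}\log^4(T/\eps\tau)\big).
\]
Algorithm \ref{alg:main} finds one with probability at least $4/5$. Its selection step makes $O(\min\{n,N_0\}\log(T/\eps\tau))$ moves in expectation, each computed from matrices of order at most $\min\{n,N_0\}$.
\end{theorem}

\begin{proof}
The terms averaged in Step 2 have mean $C$, trace $T$ and Hilbert--Schmidt norm $T$. So $\tr\widehat C=T$ and $\E\|\widehat C-C\|_{\rm HS}^2\le T^2/N_0$. With probability at least $99/100$, it follows that $\|\widehat C-C\|\le\delta\tau$. Since $A\succeq\tau I$, the operator $M_{\rm in}=I-\widehat C/(1+\tau)$ then satisfies
\[
 (1-\delta)A\preceq(1+\tau)M_{\rm in}\preceq(1+\delta)A,\qquad M_{\rm in}\succeq(\tau/2)I .
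\]
Theorem \ref{thm:walk} applies, with $L=O(\log(T/\eps\tau))$. Suppose that the run succeeds, and let $C'$ be its output multiplied by $1+\tau$. For $A':=(1+\tau)I-C'$, soundness gives
\[
 \|J-I\|\le\delta,\qquad(1-\delta)^2A\preceq J^*A'J\preceq(1+\delta)^2A .
\]
The least eigenvalue of $A$ is $\tau$, so that of $A'$ is $\tau(1+O(\delta))$. Equivalently, $\|C'\|=1+O(\delta\tau)$. By Section \ref{sec:rs}, the returned centers have diffusion operator $\wt C=C'/\|C'\|$. Hence $\|\wt A-A'\|=O(\delta\tau)$. Using $A\succeq\tau I$ once more, $J^*\wt AJ$ lies between $(1-O(\delta))A$ and $(1+O(\delta))A$. A small enough $c_0$ completes the proof.
\end{proof}

For the Gaussian and Laplacian kernels, the sampling step does not need the full kernel matrix. Draw a shadow uniformly, and then a point in it in proportion to its weight. Divide the corresponding term of \eqref{eq:C} by the probability of the draw. By \eqref{eq:shadow} the result has trace at most $e\,m_{\rm sh}$, so the proof holds with $e\,m_{\rm sh}$ in place of $T$. Degrees are then needed only at the $N_0$ sampled points. For fixed $m_{\rm sh}$, $\eps$ and $\tau$, the training cost is linear in $n$.

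The following theorem translates Definition \ref{def:rs} into the quantities that the learning algorithms use.

\begin{theorem}\label{thm:cons}
\textbf{(Eigenvalues, Diffusion and Embeddings)}
Every $(\eps,\tau)$-reduced set has the following properties.
\begin{enumerate}
\item For all $j\ge1$, $\ |\wt\lambda_j-\lambda_j|\le10\eps(\lambda_j+\tau)$.
\item For all integers $1\le t\le1/\tau$, $\ \|\wt C^t-C^t\|=O(\eps)$.
\item Suppose that $\tau\le\lambda_{D+1}$ and $\eps\le c\gamma$, where $\gamma:=1-\lambda_D/\lambda_{D+1}$ and $c>0$ is a small absolute constant. Then the projections $\Pi$ and $\wt\Pi$ onto the leading $D$ eigenvectors of $C$ and $\wt C$ satisfy $\|\wt\Pi-\Pi\|=O(\eps/\gamma)$.
\item If in addition $\tau\le\lambda_2$, there is an orthogonal $D\times D$ matrix $\Theta$ with
\[
 \sum_{i=1}^n\pi_i\min\big\{1,\ D^{-1/2}\|\wt F(x_i)-\Theta F(x_i)\|\big\}=O(\eps/\gamma).
\]
\end{enumerate}
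\end{theorem}

\begin{proof}
By the min--max principle, $(\wt\lambda_j+\tau)/(\lambda_j+\tau)$ lies between $(1-\eps)/(1+\eps)^2$ and $(1+\eps)/(1-\eps)^2$. This gives the first claim.

Write $J^*\wt AJ=A+A^{1/2}EA^{1/2}$ with $\|E\|\le\eps$. Multiplying on the left by $(J^*)^{-1}$ and rearranging gives
\begin{equation}\label{eq:split}
 \wt A-A=\wt AE_1+E_2A+\wt A^{1/2}E_3A^{1/2},
\end{equation}
where $E_1=I-J$, $\ E_2=(J^*)^{-1}-I$ and $E_3=\wt A^{-1/2}(J^*)^{-1}A^{1/2}E$. Since $(J^*)^{-1}AJ^{-1}\preceq\wt A/(1-\eps)$, all three have norm at most $2\eps$. In particular,
\begin{equation}\label{eq:additive}
 \|\wt C-C\|=\|\wt A-A\|\le9\eps .
\end{equation}

For the second claim, put $A_0=A/(1+\tau)$ and $\wt A_0=\wt A/(1+\tau)$. Their spectra lie in $[0,1]$. Take the contour made of the two segments $\arg z=\pm\pi/4$, $\ 1/(2t)\le|z|\le1/\sqrt2$, closed on the left along $|z|=1/(2t)$ and on the right along $|1-z|=1/\sqrt2$. On this contour $|z-\mu|=\Omega(|z|+\mu)$ for all $\mu\in[0,1]$. So \eqref{eq:split} gives
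\[
 \|(z-\wt A_0)^{-1}-(z-A_0)^{-1}\|=\|(z-\wt A_0)^{-1}(\wt A_0-A_0)(z-A_0)^{-1}\|=O(\eps/|z|).
\]
On the segments $|1-z|^2\le1-|z|/\sqrt2$, so the integral of $|1-z|^t/|z|$ over the contour is $O(1)$. Cauchy's formula gives $\|(I-\wt A_0)^t-(I-A_0)^t\|=O(\eps)$. Finally, $I-A_0=C/(1+\tau)$, likewise for $\wt A_0$, and $(1+\tau)^t\le e$.

For the third claim, let $\rho:=(\lambda_D+\tau)/(\wt\lambda_{D+1}+\tau)$. The hypotheses and the first claim give $\rho\le1-\gamma/4$ and $\wt\lambda_D<\wt\lambda_{D+1}$. The operator $Z=(I-\wt\Pi)\Pi$ satisfies
\[
 Z=\wt A^{-1}ZA+\wt A^{-1}(I-\wt\Pi)(\wt A-A)\Pi .
\]
By \eqref{eq:split}, $\|Z\|\le\rho\|Z\|+2\eps(1+\rho+\sqrt\rho)$, so $\|Z\|\le24\eps/\gamma$. The two projections have the same finite rank, and therefore $\|\wt\Pi-\Pi\|=\|Z\|$.

For the last claim, let $G=(g_1,\dots,g_D)$, and define $\wt G$ in the same way. Aligning the principal vectors of the two subspaces gives an orthogonal $\Theta$ for which each coordinate of $\wt G-\Theta G$ has norm $O(\eps/\gamma)$ in $\HH$. The third claim with $D=1$, where the relative gap is one, gives $\|\wt g_1-g_1\|=O(\eps)$, because $\ip{\wt g_1}{g_1}>0$. Put $u=(\wt G-\Theta G)/g_1$ and $s=\wt g_1/g_1$. By \eqref{eq:L2},
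\[
 \E_\pi\|u\|^2=O(D\eps^2/\gamma^2),\qquad\E_\pi(s-1)^2=O(\eps^2),\qquad\E_\pi\|F\|^2\le D .
\]
The event $s<1/2$ has probability $O(\eps^2)$ under $\pi$. Outside it,
\[
 \|\wt F-\Theta F\|=\|u+(1-s)\Theta F\|/s\le2\|u\|+2|1-s|\,\|F\| .
\]
The Cauchy--Schwarz inequality finishes the proof.
\end{proof}

The sum in the last claim runs over the whole dataset, including the discarded points, and $\sqrt D$ is the natural scale of $F$.

\section{Lower Bounds}\label{sec:lower}

The first two bounds use the Gaussian kernel $k(x,z)=e^{-\|x-z\|^2/2}$ and a small absolute constant $\eps_0>0$. They concern Definition \ref{def:rs}, which controls eigenvectors as well as eigenvalues. No lower bound is claimed for matching the eigenvalues alone.

\paragraph{Dependence on the trace and the accuracy.}
Separated clusters show that Theorem \ref{thm:main} is optimal up to its logarithmic factor.

\begin{theorem}
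For every integer $q\ge1$ and every $\eps\le\eps_0$, there is an equally weighted dataset in a Euclidean space, with $T\le2q$, for which every $(\eps,\tau)$-reduced set has $\Omega(q/\eps^2)$ points, whatever $\tau\in(0,1/2]$ is.
\end{theorem}

\begin{proof}
Take $q$ distant translates of a regular simplex with $n_0$ vertices, scaled so that distinct vertices have kernel value $1/2$. Then $P_{ii}\le2/n_0$, so $T\le2q$.

In the limit of infinite separation, the vectors $k_x$ of cluster $a$ can be written as $(e_a+e_x)/\sqrt2$, with all the $e_a$ and $e_x$ orthonormal. The normalized sum $u_a$ of these vectors satisfies $Cu_a=u_a$. Fix $n_0$ so large that $\|u_a-e_a\|\le\eps$. If a subset has $s$ points in cluster $a$, the distance from $e_a$ to the span of its kernel functions is $(s+1)^{-1/2}$.

The limiting Gram matrix is nonsingular, and there are finitely many subsets. By continuity, for a large finite separation the distance from $Cu_a$ to each such span is at least $(s+1)^{-1/2}-2\eps$. The vector $\wt Cu_a$ lies in the span given by the centers. So \eqref{eq:additive} forces $s+1\ge(11\eps)^{-2}$ in every cluster.
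\end{proof}

\paragraph{Dependence on the spectral resolution.}
A long, light bridge between two heavy points shows that no bound in terms of $T$ and $\eps$ alone is possible.

\begin{theorem}
For a sequence of values $\tau\to0$, there are weighted datasets on the real line, with $T\le3$, for which every $(\eps_0,\tau)$-reduced set has $\Omega\big(\sqrt{\log(1/\tau)}/\log\log(1/\tau)\big)$ points.
\end{theorem}

\begin{proof}
For a large integer $q$, take the points $0,1,\dots,q$ and the operator
\[
 k_0\otimes k_0+k_q\otimes k_q+\frac1q\sum_{0<i<q}k_i\otimes k_i .
\]
Its norm and its trace lie in $[1,3]$. After division by its norm, it is the diffusion operator for the Perron weights of Section \ref{sec:rs}. Thus $T\le3$. The last term has norm at most $3/q$, and $g_1$ is positive and symmetric about $q/2$. Hence $2g_1(0)^2\ge1-3/q$, and $g_1(0)=g_1(q)\ge0.6$.

For $|i-j|\le1$ one has $P_{ij}\ge P_{ij}P_{ji}\ge e^{-1}(3q)^{-2}\ge(5q)^{-2}$. Every entry of $P^q$ is therefore at least $\tau:=(5q)^{-2q}$. Doeblin's bound gives $(1-\lambda_2)^q\le1-(q+1)\tau$, so $\lambda_2\ge\tau$.

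Consider an $(\eps_0,\tau)$-reduced set of size $m\le q+1$. Theorem \ref{thm:cons} gives $\wt\lambda_2\ge\tau/2$ and $\|\wt g_1-g_1\|\le0.1$. Scale the weights so that $\wt p=\wt g_1$. Then $\sum_i\wt w_i^2\le1$, and so $\sum_i\wt w_i\le\sqrt m$.

Some open interval of length $s=q/(2m+2)$ inside $[q/4,3q/4]$ contains no center. Split $\wt p=p_-+p_+$ according to the side of this interval on which the centers lie. Since $\wt p(0)\ge0.5$ and $p_+(0)\le\sqrt m\,e^{-q^2/32}\le0.1$, one has $\|p_-\|\ge0.4$. Likewise $\|p_+\|\ge0.4$. The two sides thus have volumes $\ip{p_\pm}{\wt p}\ge0.16$, while the cut between them has weight $\ip{p_-}{p_+}\le me^{-s^2/2}$. The second Laplacian eigenvalue is at most the normalized cut, so
\[
 \tau/2\le\wt\lambda_2\le13\,m\,e^{-s^2/2}.
\]
Hence $s^2=O(q\log q)$, and $m=\Omega(\sqrt{q/\log q})$. The claim follows from $\log(1/\tau)=2q\log(5q)$.
\end{proof}

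\paragraph{Dependence on the sign of the kernel.}
Theorem \ref{thm:walk} fails if negative inner products are allowed. In the hyperplane $\mathbf 1^\perp\subset\R^q$, the $\binom q2$ vectors $\sqrt{(1-\tau)/q}\,(e_i-e_j)$ give the operator $(1-\tau)I$, whose trace is below $q$. Any reweighting that satisfies \eqref{eq:sound} is within $6\tau$ of the projection onto the hyperplane. That projection has off-diagonal entries $-1/q$, whereas omitting the pair $\{i,j\}$ makes the $(i,j)$ entry zero. For $\tau<1/(6q)$ every vector must be kept, and the size is quadratic in the trace.

\section{Conclusion}

For positive definite kernels with positive values, every finite dataset can be replaced by a weighted subset whose own kernel graph has the same normalized Laplacian spectrum, up to relative error $O(\eps)$ at all scales above $\tau$. The size is nearly linear in the trace of the walk and polylogarithmic in $1/\tau$. This gives the reduced set approach a worst case guarantee for Laplacian eigenmaps and diffusion maps. The results are theoretical: the selection procedure was analyzed in exact arithmetic and has not been tested on data. Two open questions are the correct power of the logarithm, and whether the same size can be reached in nearly linear time.

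\end{document}
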